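# Minimax regret in linear MDPs in polynomial time after a burn-in quadratic in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a polynomial time algorithm for episodic linear Markov decision processes with regret $\widetilde O(d\sqrt{H^3K}+d^2H^4)$, where $d$ is the dimension, $H$ the horizon, and $K$ the number of episodes. The first term is minimax optimal. The best previous lower-order term was $d^5H^4$, due to Zhao, Di, He, Zhao, Ji, and Gu. The number of episodes needed to reach the minimax rate therefore drops from $d^8H^5$ to $d^2H^5$, and the exponent of $d$ is the best possible. The algorithm adds Gaussian noise, shaped by the Gram matrix, to the statistics that it computes. This lets it reuse its data without a union bound over exploration bonuses.

As a second application, we find an $\varepsilon$-Nash equilibrium of a zero-sum linear Markov game in polynomial time from $\widetilde O(d^2H^3/\varepsilon^2+d^2H^4/\varepsilon)$ episodes.

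## 1 Introduction

The linear Markov decision process (MDP) is the standard model for exploration with function approximation. Its state space may be infinite, but rewards and transitions are linear in $d$ known features. Every algorithm has worst-case regret $\Omega(d\sqrt{H^3K})$ once $K\gtrsim d^2H$ [ZGS21].

If running time is ignored, the linear dependence on $d$ can be achieved: ELEANOR [ZLKB20] has regret $\widetilde O(dH^2\sqrt K)$. The efficient alternative, LSVI-UCB [JYWJ20], runs value iteration with an exploration bonus and has regret $\widetilde O(d^{3/2}H^2\sqrt K)$. Its bonus is determined by a $d\times d$ matrix computed from the same data as the regressions. The analysis takes a union bound over these $d^2$ parameters, which costs the extra $\sqrt d$.

Later algorithms [HCH22, HZZG23, AJZ23, ZDH+26] move this cost into an additive term. They reach the minimax rate, but only after a burn-in of $d^8$ or more episodes. Liu, Weisz, György, Jin, and Szepesvári [LWG+23] avoid the union bound by repeatedly discarding their data. They find an $\varepsilon$-optimal policy from $d^2/\varepsilon^3$ episodes, whereas inefficient methods need $d^2/\varepsilon^2$ (omitting $H$ and logarithms). Their Table 1 lays out the resulting gap.

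> Is there a polynomial time algorithm for linear MDPs with regret $\widetilde O(d\,\mathrm{poly}(H)\sqrt K)$ for every $K$?

One may also ask for the correct power of $H$ in the leading term.

> Can such an algorithm attain the minimax rate $\widetilde O(d\sqrt{H^3K})$ after only $d^2\,\mathrm{poly}(H)$ episodes?

### 1.1 Main Results

We answer both questions positively.

**Theorem 1.1 (Informal).** *There is a polynomial time algorithm that, for every linear MDP and every sequence of initial states fixed in advance, has regret $\widetilde O(d\sqrt{H^3K}+d^2H^4)$ with high probability.*

The formal statement is Theorem 4.2. Regret never exceeds $HK$, so the bound is $\widetilde O(dH^{5/2}\sqrt K)$ for every $K$. It is minimax optimal for $K\ge d^2H^5$. The power of $d$ in this threshold cannot be lowered, since $d\sqrt{H^3K}$ exceeds the trivial bound $HK$ when $K<d^2H$.

| Algorithm | Regret, up to logarithms | Polynomial time |
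|---|---|---|
| LSVI-UCB [JYWJ20] | $d^{3/2}H^2\sqrt K$ | yes |
| ELEANOR [ZLKB20] | $dH^2\sqrt K$ | no |
| LSVI-UCB++ [HZZG23] | $d\sqrt{H^3K}+d^7H^8$ | yes |
| VO$Q$L [AJZ23], rescaled | $d\sqrt{H^3K}+d^6H^6$ | yes |
| Zhao et al. [ZDH+26] | $d\sqrt{H^3K}+d^5H^4$ | yes |
| **Theorem 1.1** | $d\sqrt{H^3K}+d^2H^4$ | yes |

As in this line of work, the running time may be polynomial in the number of actions, while the regret does not depend on it. Minimax optimality refers to the class of all finite action sets.

The same algorithm applies to two-player games (Theorem 5.1).

**Theorem 1.2 (Informal).** *There is a polynomial time algorithm that, with high probability, finds an $\varepsilon$-Nash equilibrium of a zero-sum linear Markov game from $\widetilde O(d^2H^3/\varepsilon^2+d^2H^4/\varepsilon)$ episodes of self-play.*

With one player, this gives an $\varepsilon$-optimal policy from $\widetilde O(d^2\,\mathrm{poly}(H)/\varepsilon^2)$ episodes for all $\varepsilon\le H$.

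### 1.2 Techniques

We run weighted least-squares value iteration, but build the policies and value functions only from noisy releases of the Gram matrices and regression coefficients. The Gram matrices may be badly conditioned, so the noise must scale with them in every direction. Noise of this kind is used to mask covariance matrices in private estimation by Ashtiani and Liaw [AL22], and to mask means in [BGS+21]. As in [KLSU19, BDKU20], we take its shape from an earlier release. We also cap the leverage of each sample, as is done for private estimation in [BHS23].

For the analysis we introduce a *population experiment*, in which each sample's contribution to a release is replaced by its expectation. In that experiment the value functions do not depend on the samples, so concentration inequalities for independent variables apply. We show that the likelihood ratio between the two experiments, suitably stopped, has second moment $\exp(\widetilde O(dH))$. This bound replaces the covering number. It is small even though each Gram matrix has $d^2$ entries, because the noise only has to hide the sampling fluctuation of the matrix.

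The main difficulty is that the regression targets change in every episode, so each sample is used up to $K$ times. We give a dyadic recursion for the regression coefficients under which the total influence of one sample telescopes (Claim B.4). One telescoping sum comes from the monotonicity of the value functions, and another from that of the inverse Gram matrices. Dyadic noise addition itself is due to [DNPR10, CSS11].

### 1.3 Discussion of the closest results

The outer structure of our algorithm follows He, Zhao, Zhou, and Gu [HZZG23]; see also [HCH22, AJZ23]. From these works we take monotone upper and lower value estimates, the form of the variance estimate, and the splitting of a target into $V^*$ and a remainder, which goes back to [AOM17]. Weights that depend on variance and uncertainty come from [ZGS21, ZG22]. Our contribution is the noisy regression scheme and the analysis that removes the covering argument.

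Covering arguments do have one advantage. They allow initial states to be chosen adaptively from past trajectories. Our proof allows any sequence fixed in advance, and hence also i.i.d. initial states.

For zero-sum linear Markov games, Xie, Chen, Wang, and Yang [XCWY20] use $\widetilde O(d^3H^4/\varepsilon^2)$ episodes. A recent paper [LMG] reaches the minimax rate after $d^{10}H^7$ episodes, compared with our $d^2H^5$. That paper also bounds the duality gaps of the policies executed during learning, while we bound that of the output policies.

### 1.4 More on related work

Limiting information leakage to prevent overfitting is the theme of adaptive data analysis [DFH+15]. Comparison with a simulator that knows only the distribution appears in [CLN+16], and Neel and Roth [NR18] use privacy to reduce bias in bandit data. Private algorithms for linear MDPs [NVW22, Sah25] add noise to the same statistics as we do, but retain the covering argument. We make no privacy claim. Randomized value iteration [ZBB+20] uses noise shaped by the Gram matrix for a different purpose, namely exploration.

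## 2 Preliminaries

We write $\|x\|_M^2=x^\top Mx$ and $[z]_+=\max\{z,0\}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Symmetric matrices form a Euclidean space under $\|\cdot\|_F$. A *standard Gaussian symmetric matrix* is $(G+G^\top)/2$, where $G$ has independent $\mathcal N(0,1)$ entries. It is a standard Gaussian vector in this space.

### 2.1 Linear MDPs

There is a measurable state space $\mathcal S$ and a finite action set $\mathcal A$. At step $h\in[H]$, playing $a$ in state $s$ produces an outcome $o=(R,s')\sim P_h(\cdot\mid s,a)$, consisting of a reward $R\in[0,1]$ and the next state. We write $P_hf(s,a)$ and $\mathbb V_hf(s,a)$ for the mean and variance of $f(o)$, and $r_h(s,a)$ for the mean reward. A function on $\mathcal S$ is applied to $o$ through $s'$.

**Definition 2.1 ([JYWJ20]).** The MDP is *linear* if there is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$, unknown vectors $\vartheta_h$, and unknown vector-valued measures $\mu_h$ such that, for all bounded measurable $V:\mathcal S\to\mathbb R$,
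$$r_h=\langle\phi,\vartheta_h\rangle,\qquad P_hV=\Big\langle\phi,\int V\,d\mu_h\Big\rangle .$$
We assume $\|\vartheta_h\|_2\le B$ and $\|\int V\,d\mu_h\|_2\le B\|V\|_\infty$ for a known $B\ge1$. The usual choice is $B=\sqrt d$.

Episode $k$ starts at $s_1^k$, and the sequence $s_1^1,\dots,s_1^K$ is fixed before the interaction. The learner does not need to know it in advance. If $\pi_k$ is the policy played in episode $k$, the regret is $\sum_k\big(V_1^*(s_1^k)-V_1^{\pi_k}(s_1^k)\big)$. Here $V^\pi_h$ is the expected reward of $\pi$ from step $h$ onward, and $V_h^*$ is its maximum over policies.

### 2.2 Probability Facts

**Fact 2.2 (e.g. [DS01]).** *Let $L\ge1$. A standard Gaussian vector in $\mathbb R^d$ has norm at most $4\sqrt{dL}$ with probability at least $1-e^{-L}$. The same holds for the operator norm of a $d\times d$ standard Gaussian symmetric matrix.*

The next lemma is a form of Talagrand's inequality. The one after it is a variant of the self-normalized Bernstein inequalities of [ZGS21, ZG22]. Both are derived in Appendix A.

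**Lemma 2.3.** *Let $X_1,\dots,X_n$ be independent random vectors in a Euclidean space with*
$$\|X_k\|\le M,\qquad \sum_k\mathbb E\|X_k\|^2\le T,\qquad \sup_{\|u\|=1}\sum_k\mathbb E\langle u,X_k\rangle^2\le\nu .$$
*For $z>0$, with probability at least $1-e^{-z}$,*
$$\Big\|\sum_k(X_k-\mathbb EX_k)\Big\|\le2\sqrt T+\sqrt{2\nu z}+8Mz.$$

**Lemma 2.4.** *Let $(\mathcal G_k)$ be a filtration. Let $z_k\in\mathbb R^d$ be $\mathcal G_{k-1}$-measurable, and let $\xi_k$ be $\mathcal G_k$-measurable with $\mathbb E[\xi_k\mid\mathcal G_{k-1}]=0$ and $\mathbb E[\xi_k^2\mid\mathcal G_{k-1}]\le1$. Put $\Lambda_t=\lambda I+\sum_{k\le t}z_kz_k^\top$, where $\lambda>0$. Let $L\ge1$ and $\Phi=2\Gamma+8L$, and suppose that always*
$$\ln\frac{\det\Lambda_t}{\det\Lambda_0}\le\Gamma,\qquad |\xi_k|\,\|z_k\|_{\Lambda_{k-1}^{-1}}\le\Phi^{-1/2}.$$
*Then, with probability at least $1-e^{-L}$, we have $\|\sum_{k\le t}\xi_kz_k\|^2_{\Lambda_t^{-1}}\le\Phi$ for all $t$.*

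## 3 A framework for value iteration with masked statistics

### 3.1 Planners

We first isolate what the analysis needs from the rule that chooses actions. This lets us treat MDPs and games together.

**Definition 3.1 (Planner).** A *planner* is a pair of measurable maps $(\mathrm{val},\mathrm{act})$ with the following properties.

1. **Monotonicity.** The map $\mathrm{val}:[0,H]^{\mathcal A}\to[0,H]$ is nondecreasing in each coordinate and sends the constant vector $c$ to $c$.
2. **Bracketing.** For $q^+,q^-\in[0,H]^{\mathcal A}$, $\pi=\mathrm{act}(q^+,q^-)$ is a distribution on $\mathcal A$ with $\mathrm{val}(q^+)\le\mathbb E_\pi q^+$ and $\mathrm{val}(q^-)\ge\mathbb E_\pi q^-$.

Given a planner, set $V^*_{H+1}=0$, $Q_h^*=r_h+P_hV_{h+1}^*$, and $V_h^*(s)=\mathrm{val}(Q_h^*(s,\cdot))$. These functions take values in $[0,H]$. When $\mathrm{val}=\max$, they are the optimal value functions.

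### 3.2 Masked Value Iteration

For sufficiently large absolute constants $C_1$ and $C_2$, chosen in this order, set
$$L=\Big\lceil\log_2\frac{16dHKB}{\delta}\Big\rceil,\quad \lambda=\frac1{KH^2B^2},\quad \eta=\frac1{32L\sqrt{dL}},\quad \sigma=C_1\sqrt L,\quad \beta=C_2L^2\sqrt d .$$

If $2^i$ is the largest power of two dividing $t\in[K]$, we say that $t$ has *level* $i$ and put $p(t)=t-2^i$. There are at most $L$ levels, and the intervals $(p(t),t]$ of one level are disjoint. The chain $t,p(t),p(p(t)),\dots$ reaches $0$ in at most $L$ steps. We write $\mathcal C(t)$ for its nonzero elements.

The algorithm maintains upper and lower estimates $Q^\pm_{t,h}$, with $V^\pm_{t,h}(s)=\mathrm{val}(Q^\pm_{t,h}(s,\cdot))$ and $V^\pm_{t,H+1}=0$. At step $h$ it regresses four targets:
$$f^0_{t,h}(o)=R,\qquad f^1_{t,h}=V^+_{t,h+1},\qquad f^2_{t,h}=V^-_{t,h+1},\qquad f^3_{t,h}=\frac{(V^+_{t,h+1})^2}{2H}.$$

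It releases a matrix $\widehat\Lambda_{t,h}$ and vectors $\widehat\theta^j_{t,h}$ for $j=0,\dots,3$. These define the following functions of $(s,a)$. The prediction $u^j_{t,h}$ is $\langle\phi,\widehat\theta^j_{t,h}\rangle$ clipped to $[0,H]$. The width and the truncated width are
$$\rho_{t,h}=\beta\|\phi\|_{\widehat\Lambda_{t,h}^{-1}},\qquad b_{t,h}=\min\{H,\rho_{t,h}\}.$$
The variance estimate and the weight for the next episode are
$$v_{t,h}=u^0_{t,h}+2\big[2Hu^3_{t,h}-(u^1_{t,h})^2\big]_++3H^2\big[u^1_{t,h}-u^2_{t,h}\big]_+,$$
$$\frac1{w_{t+1,h}}=\frac1K+v_{t,h}+15H^2\rho_{t,h}+H\rho_{t,h}^2.$$

---

**Algorithm 1: Masked Value Iteration**

For all $h,j$, set $\Lambda_{0,h}=\widehat\Lambda_{0,h}=\lambda I$, $\ \widehat\theta^j_{0,h}=y^j_{0,h}=0$, $\ Q^+_{0,h}=H$, and $Q^-_{0,h}=0$.

For rounds $t=1,\dots,K$:

1. Play episode $t$ with the policy $\pi_{t,h}(s)=\mathrm{act}\big(Q^+_{t-1,h}(s,\cdot),Q^-_{t-1,h}(s,\cdot)\big)$. At each step, record the feature $x_{t,h}$, the outcome $o_{t,h}$, and the weight $w_{t,h}$ of the visited pair.
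2. For $h=H,\dots,1$, with $p=p(t)$ and the index $h$ suppressed:

   (a) Compute $\Lambda_t=\lambda I+\sum_{k\le t}w_kx_kx_k^\top$ and $y^j_t=\sum_{k\le t}w_kx_kf^j_t(o_k)$.

   (b) Draw a standard Gaussian symmetric matrix $G_t$ and release
   $$\widehat\Lambda_t=\widehat\Lambda_p+\Lambda_t-\Lambda_p+\eta\,\widehat\Lambda_{t-1}^{1/2}G_t\widehat\Lambda_{t-1}^{1/2}.$$
   If it is not positive definite, fail.

   (c) For $j=0,\dots,3$, draw $Z^j_t\sim\mathcal N(0,I)$ and release
   $$\widehat\theta^j_t=\Lambda_t^{-1}\big(\Lambda_p\widehat\theta^j_p+y^j_t-y^j_p\big)+\sigma\widehat\Lambda_t^{-1/2}Z^j_t .$$

   (d) Set
   $$Q^+_t=\min\{Q^+_{t-1},\,u^0_t+u^1_t+2\rho_t\},\qquad Q^-_t=\max\big\{Q^-_{t-1},\,\min\{H,u^0_t+u^2_t-2\rho_t\}\big\}.$$

---

Let $\mathbb E_k$ denote expectation over a fresh trajectory $(s_h,a_h,o_h)_{h\le H}$ of $\pi_k$ from $s_1^k$, with all releases held fixed. Define $\omega_h=r_h+\mathbb V_hV^*_{h+1}$ and
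$$\mathcal V=\sum_{k,h}\mathbb E_k\,\omega_h(s_h,a_h),\qquad W_k=\sum_h\mathbb E_k\,b_{k-1,h}(s_h,a_h),\qquad W=\sum_kW_k .$$
The following lemma is our main technical result. It is proved in Appendix B.

**Lemma 3.2.** *For every planner and every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 does not fail and both of the following hold.*

1. ***Accuracy.*** *For all $0\le t\le K$ and all $h,j$, we have $|u^j_{t,h}-P_hf^j_{t,h}|\le b_{t,h}$ and $Q^-_{t,h}\le Q^*_h\le Q^+_{t,h}$. Moreover,*
$$\begin{aligned}\min\{H,\,r_h+P_hV^+_{t,h+1}\}&\le Q^+_{t,h}\le r_h+P_hV^+_{t,h+1}+4b_{t,h},\\ r_h+P_hV^-_{t,h+1}-4b_{t,h}&\le Q^-_{t,h}\le r_h+P_hV^-_{t,h+1}.\end{aligned}\tag{3.1}$$
2. ***Progress.*** *For all $k,h$, we have $\mathbb E_k\big[(Q^+_{k-1,h}-Q^-_{k-1,h})(s_h,a_h)\big]\le8W_k$. Moreover,*
$$W=O\big(L^{5/2}d\sqrt{H\mathcal V}+L^5d^2H^4\big).\tag{3.2}$$

**Remark 3.3.** The functions $Q^\pm$ are needed only at the $O(HK)$ visited states, where they can be computed from the stored releases and then updated in each round. Algorithm 1 therefore uses $O(HK^2|\mathcal A|d^2)$ arithmetic operations, $O(HK)$ inverses and square roots of $d\times d$ matrices, and $O(HK^2)$ calls to the planner.

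## 4 An efficient algorithm for linear MDPs

Take $\mathrm{val}=\max$, and let $\mathrm{act}(q^+,q^-)$ choose the first maximizer of $q^+$. This is a planner. To apply Lemma 3.2 we need a bound on $\mathcal V$, which comes from a standard total variance argument.

**Lemma 4.1.** *Fix any planner and an episode $k$. Let $m_h(s)=\mathbb E_{a\sim\pi_{k,h}(s)}P_hV^*_{h+1}(s,a)$. Then*
$$\sum_h\mathbb E_k\,\mathbb V_hV^*_{h+1}(s_h,a_h)\le2H\sum_h\mathbb E_k\big[V_h^*(s_h)-m_h(s_h)\big]_+ .$$

*Proof.* By Jensen's inequality, the left side is at most $\sum_h\mathbb E_k[V^*_{h+1}(s_{h+1})^2-m_h(s_h)^2]$. Since $V^*_{H+1}=0$, this is at most $\sum_h\mathbb E_k[V^*_h(s_h)^2-m_h(s_h)^2]$. Finally, $y^2-z^2\le2H[y-z]_+$ for $y,z\in[0,H]$. ∎

**Theorem 4.2.** *For every linear MDP, every $K\ge1$ and $\delta\in(0,1)$, and all initial states $s_1^1,\dots,s_1^K$, Algorithm 1 with this planner satisfies the following.*

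1. *It runs in time $\mathrm{poly}(d,H,K,|\mathcal A|)$.*
2. *With probability at least $1-\delta$, its regret is*
$$O\Big(L^{5/2}dH\sqrt{\textstyle\sum_kV_1^*(s_1^k)}+L^5d^2H^4\Big)=O\big(L^{5/2}d\sqrt{H^3K}+L^5d^2H^4\big).$$

*Proof.* The first assertion is Remark 3.3. For the second, work on the event of Lemma 3.2. The policy $\pi_k$ is greedy for $Q^+_{k-1}$, so (3.1) gives
$$(V^+_{k-1,h}-V_h^{\pi_k})(s_h)\le P_h(V^+_{k-1,h+1}-V^{\pi_k}_{h+1})(s_h,a_h)+4b_{k-1,h}(s_h,a_h).$$
Unrolling this and using $V_1^*\le V^+_{k-1,1}$ shows that the regret is at most $4W$.

In an MDP we have $V_h^*\ge m_h$, and $\mathbb E_k\,m_h(s_h)=\mathbb E_kV^*_{h+1}(s_{h+1})$. The right side of Lemma 4.1 therefore telescopes to $2HV_1^*(s_1^k)$. The expected reward in episode $k$ is at most $V_1^*(s_1^k)$. Hence $\mathcal V\le3H\sum_kV_1^*(s_1^k)\le3H^2K$, and (3.2) completes the proof. ∎

## 5 An efficient algorithm for zero-sum linear Markov games

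A zero-sum linear Markov game is a linear MDP with $\mathcal A=\mathcal A_1\times\mathcal A_2$. The first player maximizes the total reward and the second minimizes it. The learner controls both players, and every episode starts at the same state $s_1$.

For Markov policies $\psi_1,\psi_2$ of the two players, let $V^{\psi_1,\dagger}$ and $V^{\dagger,\psi_2}$ be their values against a best response. The pair is an *$\varepsilon$-Nash equilibrium* if $V_1^{\dagger,\psi_2}(s_1)-V_1^{\psi_1,\dagger}(s_1)\le\varepsilon$.

Let $\mathrm{val}(q)$ be the value of the matrix game $q$. Let $\mathrm{act}(q^+,q^-)$ be the product of an optimal strategy of the first player in $q^+$ and an optimal strategy of the second player in $q^-$. An optimal strategy secures the value against every opponent, so this is a planner. It can be computed by linear programming.

**Theorem 5.1.** *Run Algorithm 1 with this planner. Let $\psi_{1,h}(s)$ be optimal for the first player in $Q^-_{K,h}(s,\cdot)$, and let $\psi_{2,h}(s)$ be optimal for the second player in $Q^+_{K,h}(s,\cdot)$.*

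1. *The algorithm runs in polynomial time, and both policies can be evaluated in polynomial time.*
2. *For some $K=\widetilde O(d^2H^3/\varepsilon^2+d^2H^4/\varepsilon)$, the pair $(\psi_1,\psi_2)$ is an $\varepsilon$-Nash equilibrium with probability at least $1-\delta$.*

*Proof.* The first assertion follows from Remark 3.3. For the second, work on the event of Lemma 3.2.

If $V^{\dagger,\psi_2}_{h+1}\le V^+_{K,h+1}$, then (3.1) gives $r_h+P_hV^{\dagger,\psi_2}_{h+1}\le Q^+_{K,h}$. The choice of $\psi_2$ then gives $V_h^{\dagger,\psi_2}\le V^+_{K,h}$. By induction this holds for all $h$, and in the same way $V_h^{\psi_1,\dagger}\ge V^-_{K,h}$. The duality gap is thus at most $(V^+_{K,1}-V^-_{K,1})(s_1)$.

The difference $V^+_{t,1}-V^-_{t,1}$ is nonincreasing in $t$. By bracketing and the progress guarantee, the duality gap is at most $8W_k$ for every $k$, and hence at most $8W/K$.

It remains to bound $\mathcal V$. At any state, with $\pi=\pi_{k,h}(s)$ and estimates from round $k-1$,
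$$V_h^*\le V_h^+\le\mathbb E_\pi Q_h^+\le\mathbb E_\pi Q_h^*+\mathbb E_\pi(Q_h^+-Q_h^-)\le1+m_h+\mathbb E_\pi(Q_h^+-Q_h^-).$$
Lemma 4.1 now gives $\mathcal V\le3H^2K+16H^2W$. Substituting into (3.2) and solving for $W$ yields $W=O(L^{5/2}d\sqrt{H^3K}+L^5d^2H^4)$. The stated choice of $K$ makes $8W/K\le\varepsilon$. ∎

**Remark 5.2.** We do not claim that the power of $H$ in the lower-order term is optimal. Removing the burn-in entirely would require $d^2H^2$ in place of $d^2H^4$.

## A Missing proofs from Section 2

*Proof of Lemma 2.3.* Let $Y=\|\sum_k(X_k-\mathbb EX_k)\|$. This is the supremum, over a countable dense set of unit vectors, of sums of independent centered variables bounded by $2M$. Klein and Rio [KR05, Theorem 1.1] prove that such a supremum satisfies
$$\Pr[Y\ge\mathbb EY+y]\le\exp\Big(-\frac{y^2}{2(\nu+4M\,\mathbb EY)+6My}\Big).$$
Thus, with probability at least $1-e^{-z}$,
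$$Y\le\mathbb EY+\sqrt{2z(\nu+4M\,\mathbb EY)}+6Mz\le2\,\mathbb EY+\sqrt{2\nu z}+8Mz.$$
Finally, $\mathbb EY\le(\mathbb EY^2)^{1/2}\le\sqrt T$. ∎

*Proof of Lemma 2.4.* Put $N_t=\sum_{k\le t}\xi_kz_k$ and $\Phi_t=\|N_t\|^2_{\Lambda_t^{-1}}$. At time $k$, let $\ell=\|z_k\|^2_{\Lambda_{k-1}^{-1}}$ and $a=z_k^\top\Lambda_{k-1}^{-1}N_{k-1}$. The Sherman–Morrison formula gives
$$\Phi_k-\Phi_{k-1}=Y-\frac{a^2}{1+\ell},\qquad Y=\frac{2\xi_ka+\xi_k^2\ell}{1+\ell}.$$
While $\Phi_{k-1}\le\Phi$, we have $|\xi_ka|\le1$ and $\xi_k^2\ell\le1$, so $|Y|\le3$. Conditionally on $\mathcal G_{k-1}$,
$$\mathbb EY\le\frac\ell{1+\ell},\qquad \mathbb EY^2\le\frac{8a^2+2\ell}{1+\ell}.$$
Since $e^y\le1+y+y^2$ for $|y|\le1$, it follows that
$$\mathbb E\big[e^{(\Phi_k-\Phi_{k-1})/8}\mid\mathcal G_{k-1}\big]\le e^{\ell/(4(1+\ell))}\le(1+\ell)^{1/4}=\Big(\frac{\det\Lambda_k}{\det\Lambda_{k-1}}\Big)^{1/4}.$$
Hence $e^{\Phi_t/8}(\det\Lambda_t/\det\Lambda_0)^{-1/4}$, stopped when $\Phi_t$ first exceeds $\Phi$, is a nonnegative supermartingale starting at $1$. If that happens, its value is at least $e^{\Phi/8-\Gamma/4}=e^L$. Markov's inequality completes the proof. ∎

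## B Proof of Lemma 3.2

Order the $5HK$ releases as the algorithm computes them, and call this sequence the *transcript*. The functions $u,\rho,w,Q^\pm,f$ and the policies depend on the data only through the transcript.

We drop the indices $h,j$ when they are fixed. In a term belonging to episode $k$ and step $h$, we write
$$x=\phi(s_h,a_h),\quad w=w_{k,h}(s_h,a_h),\quad \rho=\rho_{k-1,h}(s_h,a_h),\quad \epsilon(f)=f(o_h)-P_hf(s_h,a_h).$$
Likewise, $b$ and $v$ are taken from round $k-1$, and $g=V^+_{k-1,h+1}-V^-_{k-1,h+1}$. Through Section B.5, constants in $O(\cdot)$ do not depend on $C_1$ or $C_2$.

### B.1 Valid releases

Let $\theta_t$ be the vector from Definition 2.1 with $Pf_t=\langle\phi,\theta_t\rangle$. The norms of $\theta_t$ and $\theta_t-\theta_{t'}$ are at most $BH$. Define
$$e_t=\widehat\theta_t-\theta_t,\qquad \bar\Lambda_t=\lambda I+\sum_{k\le t}\mathbb E_k[wxx^\top].$$
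Let $f^*$ be the target obtained from $f_t$ by replacing $V^\pm_{t,h+1}$ with $V^*_{h+1}$. For $j=0$, this means $f^*=f_t=R$. The reward has variance at most $r$, and $z\mapsto z^2/(2H)$ is $1$-Lipschitz on $[0,H]$. Therefore $\mathbb Vf^*\le\omega$ for all four targets.

**Definition B.1.** A matrix release is *valid* if $\frac12\bar\Lambda_t\preceq\widehat\Lambda_t\preceq2\bar\Lambda_t$. A vector release is *valid* if $\|e_t\|_{\widehat\Lambda_t}\le\beta$. A release or an episode is *reached* if all releases before it are valid.

For a fixed MDP and fixed initial states, validity is determined by the transcript. The initial values at $t=0$ satisfy both conditions.

**Claim B.2.** *If all releases up to and including those of $(t,h)$ are valid, then the accuracy guarantee of Lemma 3.2 holds at $(t,h)$.*

*Proof.* Cauchy–Schwarz and clipping give $|u^j_i-Pf^j_i|\le b_i$ for all $i\le t$. Since $V^+_i$ decreases and $V^-_i$ increases with $i$,
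$$u^0_i+u^1_i+2\rho_i\ge r+PV^+_{t,h+1},\qquad u^0_i+u^2_i-2\rho_i\le r+PV^-_{t,h+1}.$$
This proves the lower bound on $Q^+$ and the upper bound on $Q^-$ in (3.1). Backward induction on $h$ then gives $Q^-\le Q^*\le Q^+$.

The other two inequalities in (3.1) are trivial where $\rho_t\ge H$. This includes $t=0$, because $P1=1$ implies $\|\phi\|_2\ge1/B$. Elsewhere they follow from step (d) and $r+PV^-\le Q^*\le H$. ∎

**Claim B.3.** *Suppose that episode $k$ is reached. At every state-action pair,*
$$\frac1w\ge\max\{\omega+HP(g^2),\ H^2\rho,\ H\rho^2\},\qquad v\le4\omega+7H^2Pg+15H^2b.\tag{B.1}$$
*For every $t\ge k-1$,*
$$\|x\|^2_{\bar\Lambda_t^{-1}}\le\frac{2\rho^2}{\beta^2},\qquad w\|x\|^2_{\bar\Lambda_t^{-1}}\le\frac2{H\beta^2},\qquad wH\|x\|_{\bar\Lambda_t^{-1}}\le\frac2{H\beta}.\tag{B.2}$$
*Finally, with the sum taken over reached episodes,*
$$\widehat\Lambda_{k-1}^{-1}\preceq4\bar\Lambda_k^{-1},\qquad\sum_k\mathbb E_k\big[w\|x\|^2_{\bar\Lambda_k^{-1}}\big]\le3dL.\tag{B.3}$$

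*Proof.* With exact predictions, $v$ would equal $v'=r+2\mathbb VV^++3H^2Pg$. By Claim B.2,
$$|v-v'|\le b+8Hb+6H^2b\le15H^2b.$$
Since $0\le V^+-V^*\le g\le H$, each of $\mathbb VV^+$ and $\mathbb VV^*$ is at most twice the other plus $2P(g^2)$. Also $P(g^2)\le HPg$. Hence $\omega+HP(g^2)\le v'\le4\omega+7H^2Pg$, which gives (B.1).

The bounds (B.2) follow from (B.1) and $\bar\Lambda_t^{-1}\preceq\bar\Lambda_{k-1}^{-1}\preceq2\widehat\Lambda_{k-1}^{-1}$. The middle bound, at $t=k-1$, gives $\bar\Lambda_k\preceq2\bar\Lambda_{k-1}$, and hence the first part of (B.3).

By concavity of $\ln\det$, the $k$th summand in (B.3) is at most $\ln\det\bar\Lambda_k-\ln\det\bar\Lambda_{k-1}$. Since $w\le K$, the sum is at most $d\ln(1+K^2/\lambda)\le3dL$. ∎

### B.2 The population experiment

Let $\mathbb P$ be the law of the episodes and releases of Algorithm 1, stopped just after the first invalid release. The $n$th release has the form $m_n+A_nZ_n$, where $Z_n$ is a fresh standard Gaussian vector or symmetric matrix. The invertible linear map $A_n$ is determined by earlier releases.

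Let $\mathbb Q$ be the law of the same stopped process with $m_n$ replaced by
$$\bar m_n=\widehat\Lambda_p+\bar\Lambda_t-\bar\Lambda_p\qquad\text{or}\qquad\bar m_n=\bar\Lambda_t^{-1}\big(\bar\Lambda_p\widehat\theta_p+\bar y_t-\bar y_p\big)$$
for matrix and vector releases respectively. Here $p=p(t)$ and
$$\bar y_t=\sum_{k\le t}\mathbb E_k[wxf_t(o_h)]=(\bar\Lambda_t-\lambda I)\theta_t.$$

Under $\mathbb Q$ the episodes are still played, but the transcript is generated without looking at them. Consequently, **given the whole transcript, the reached episodes are independent under $\mathbb Q$, and episode $k$ has the law that defines $\mathbb E_k$.** This is where we use that the initial states are fixed in advance.

We next compute the shift $\Delta_n=A_n^{-1}(m_n-\bar m_n)$. For a quantity $X$ belonging to episode $k$, write $X^\circ=X-\mathbb E_kX$. For a matrix release, $\Delta_n$ equals
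$$S_n:=\eta^{-1}\widehat\Lambda_{t-1}^{-1/2}\sum_{p<k\le t}(wxx^\top)^\circ\ \widehat\Lambda_{t-1}^{-1/2}.$$

For a vector release, $\bar m_n=\theta_t+e_t'$, where
$$e_t'=\bar\Lambda_t^{-1}\big(\bar\Lambda_pe_p-\lambda(\theta_t-\theta_p)\big).$$
For episode $k\le t$, define
$$(\alpha_t,\gamma_t)=\begin{cases}\big(\epsilon(f_t-f_p),\ \langle x,e_p-e_t'\rangle\big)&\text{if }k\le p,\\ \big(\epsilon(f_t),\ -\langle x,e_t'\rangle\big)&\text{if }p<k\le t.\end{cases}$$
Expanding the sums in step (a) gives
$$\Lambda_t(m_n-\bar m_n)=\Lambda_p\widehat\theta_p+y_t-y_p-\Lambda_t\bar m_n=\lambda(\widehat\theta_p-\bar m_n)+\sum_{k\le t}w(\alpha_t+\gamma_t)x.$$
If every summand is replaced by its $\mathbb E_k$-expectation, the right side vanishes by the definition of $\bar m_n$. Thus $\Lambda_t(m_n-\bar m_n)=\sum_{k\le t}(w(\alpha_t+\gamma_t)x)^\circ$. For vector releases we set
$$S_n:=2\sigma^{-1}\bar\Lambda_t^{-1/2}\sum_{k\le t}\big(w(\alpha_t+\gamma_t)x\big)^\circ .$$
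Then $\Delta_n=\frac12\widehat\Lambda_t^{1/2}\Lambda_t^{-1}\bar\Lambda_t^{1/2}S_n$. A reached vector release has $\widehat\Lambda_t\preceq2\bar\Lambda_t$, so
$$\Lambda_t\succeq\tfrac34\bar\Lambda_t\quad\Longrightarrow\quad\|\Delta_n\|\le\tfrac12\cdot\sqrt2\cdot\tfrac43\|S_n\|\le\|S_n\|.\tag{B.4}$$
Here and below, $S_n$ and $\Delta_n$ are measured in the Euclidean or Frobenius norm.

The next claim bounds the influence of one sample on all later regressions.

**Claim B.4.** *Fix $k,h,j$. Summing over those $t\ge k$ for which the release $\widehat\theta^j_{t,h}$ is reached,*
$$\sum_t\alpha_t^2\le5LH^2,\qquad\mathbb E_k\Big[\sum_t\alpha_t^2\ \Big|\ s_h,a_h\Big]\le\frac{3L}w,\qquad\sum_t\gamma_t^2=O(L\rho^2).$$

*Proof.* For these $t$, Claim B.2 gives $V^-_{k-1}\le V^-_t\le V^*\le V^+_t\le V^+_{k-1}$ at step $h+1$. Hence, pointwise, $|f_t-f^*|\le g$, and the monotone sequence $(f_t)$ has total variation at most $g$.

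Fix a level. Its intervals $(p,t]$ are disjoint, so at most one contains $k$, and those with $p\ge k$ satisfy $\sum|f_t-f_p|\le g$. The level therefore contributes at most $H^2+(g+Pg)^2\le5H^2$ to $\sum_t\alpha_t^2$. By (B.1), the conditional expectation of its contribution is at most
$$\big(2\mathbb Vf^*+2P(g^2)\big)+P(g^2)\le3/w .$$
Summing over levels proves the first two bounds.

For the third, the part of $\gamma_t$ containing $\lambda$ has absolute value at most
$$\|x\|_{\bar\Lambda_t^{-1}}\sqrt\lambda\,\|\theta_t-\theta_p\|_2\le\frac{\sqrt2\rho}{\beta\sqrt K}.$$
The squares of these parts sum to $O(\rho^2)$. For the remaining part, validity gives $\|e_p\|^2_{\bar\Lambda_p}\le2\beta^2$, and we again fix a level. If $p<k\le t$, then
$$|x^\top\bar\Lambda_t^{-1}\bar\Lambda_pe_p|\le\|x\|_{\bar\Lambda_t^{-1}}\|e_p\|_{\bar\Lambda_p}\le2\rho .$$
If $k\le p$, the remaining part is $x^\top D_t\bar\Lambda_pe_p$, where $D_t=\bar\Lambda_p^{-1}-\bar\Lambda_t^{-1}$. Since $0\preceq D_t\preceq\bar\Lambda_p^{-1}$, Cauchy–Schwarz gives
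$$(x^\top D_t\bar\Lambda_pe_p)^2\le(x^\top D_tx)\,\|e_p\|^2_{\bar\Lambda_p}\le2\beta^2\,x^\top D_tx .$$
The intervals are disjoint, so these matrices $D_t$ sum to at most $\bar\Lambda_k^{-1}$. By (B.2), the squares sum to at most $4\rho^2$. Summing over levels completes the proof. ∎

### B.3 Concentration in the population experiment

Let $J=dHL$, and note that $H\beta^2\ge C_2^2J$. We say that an *alarm* occurs at a reached release $n$ if one of the following holds.

- **(A1)** $\sum_{n'\le n}\|S_{n'}\|^2>J$.
- **(A2)** It is a matrix release, and $\|\bar\Lambda_t^{-1/2}(\Lambda_t-\bar\Lambda_t)\bar\Lambda_t^{-1/2}\|_F>1/4$.
- **(A3)** It is a vector release, and $\|\sum_{k\le t}w\,\epsilon(f_t-f^*)\,x\|_{\bar\Lambda_t^{-1}}>\beta/8$.

Whether an alarm occurs at $n$ is determined before the noise for release $n$ is drawn.

**Claim B.5.** *$\mathbb Q[\text{some alarm occurs}]\le e^{-3J}$.*

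*Proof.* Condition on the transcript. All sums below range over reached releases and episodes. We apply Lemma 2.3 repeatedly with $z=4J$. Each application gives a bound
$$O\big(\sqrt T+\sqrt{\nu J}+MJ\big).\tag{B.5}$$

**Alarm (A1), vector releases.** Concatenate the $S_n$ of all vector releases. The result is $\sum_kX_k^\circ$, where the $(t,h,j)$ block of $X_k$ is $2\sigma^{-1}w(\alpha_t+\gamma_t)\bar\Lambda_t^{-1/2}x$ for $t\ge k$, and zero otherwise. By Claims B.3 and B.4,
$$\|X_k\|^2=O\Big(\frac L{\sigma^2}\Big)\sum_hw^2(H^2+\rho^2)\|x\|^2_{\bar\Lambda_k^{-1}}=O\Big(\frac L{\sigma^2H\beta^2}\Big)=O\Big(\frac1{C_1^2J}\Big),$$
$$\sum_k\mathbb E_k\|X_k\|^2=O\Big(\frac L{\sigma^2}\Big)\sum_{k,h}\mathbb E_k\big[w\|x\|^2_{\bar\Lambda_k^{-1}}\big]=O\Big(\frac J{C_1^2}\Big).$$

To bound $\nu$, take a unit vector $U$ with blocks $U_{t,h,j}$, and put $\zeta_{t,h,j}=\langle U_{t,h,j},\bar\Lambda_{t,h}^{-1/2}x\rangle$. Then $\langle U,X_k\rangle=2\sigma^{-1}\sum_h(Y_h+Y_h')$, where
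$$Y_h=w\sum_{t\ge k,\,j}\alpha_t\,\zeta_{t,h,j},\qquad Y_h'=w\sum_{t\ge k,\,j}\gamma_t\,\zeta_{t,h,j}.$$
The $Y_h$ are martingale differences along the trajectory, so they are orthogonal. Cauchy–Schwarz over $(t,j)$ and Claim B.4 give
$$\mathbb E_k\Big(\sum_hY_h\Big)^2=O(L)\sum_{t\ge k,\,h,\,j}\mathbb E_k[w\zeta_{t,h,j}^2].$$
The same bound holds for $\sum_hY_h'$. There, Cauchy–Schwarz over $h$ costs a factor $H$, which is cancelled by $w\rho^2\le1/H$.

Since $\sum_{k\le t}\mathbb E_k[w\zeta_{t,h,j}^2]\le\|U_{t,h,j}\|^2$, we get $\nu=O(L/\sigma^2)=O(C_1^{-2})$. Thus (B.5) is $O(\sqrt J/C_1)$, which is at most $\sqrt J/2$ for large $C_1$.

**Alarm (A1), matrix releases.** Concatenate the $S_n$ of all matrix releases. Now $X_k$ has a block $\eta^{-1}w\tilde x\tilde x^\top$, with $\tilde x=\widehat\Lambda_{t-1}^{-1/2}x$, for each $(t,h)$ such that $p(t)<k\le t$. There are at most $HL$ such blocks. By (B.2) and (B.3),
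$$w\|\tilde x\|^2\le4w\|x\|^2_{\bar\Lambda_k^{-1}}\le\frac8{H\beta^2},\qquad\sum_{p(t)<k\le t}\mathbb E_k[w\tilde x\tilde x^\top]\preceq4I .$$
Put $\kappa=L/(\eta^2\beta^2)=O(C_2^{-2})$. These bounds give $M^2=O(\kappa/(H\beta^2))=O(\kappa/J)$ and $T=O(\kappa dL)=O(\kappa J)$.

For a unit vector $U$ with symmetric blocks $U_{t,h}$,
$$\sum_k\mathbb E_k\langle U,X_k\rangle^2\le\frac{HL}{\eta^2}\sum_{t,h}\ \sum_{p(t)<k\le t}\mathbb E_k\big[w\|\tilde x\|^2\cdot w\|U_{t,h}\tilde x\|^2\big]\le32\kappa .$$
Thus (B.5) is $O(\sqrt J/C_2)\le\sqrt J/2$. Together with the vector case, this rules out (A1).

**Alarm (A2).** For $k\le t$, take $X_k=w\bar\Lambda_t^{-1/2}xx^\top\bar\Lambda_t^{-1/2}$, and let $\ell=2/(H\beta^2)$. By (B.2) and $\sum_k\mathbb E_kX_k\preceq I$, we may take $M=\ell$, $T=\ell d$, and $\nu=\ell$. Since $\ell J\le2/C_2^2$, the bound (B.5) is at most $1/4$ for large $C_2$.

**Alarm (A3).** For $k\le t$, take $X_k=w\,\epsilon(f_t-f^*)\bar\Lambda_t^{-1/2}x$, which has mean zero. By (B.1), the conditional variance of $\epsilon(f_t-f^*)$ is at most $P(g^2)\le1/(Hw)$. We may therefore take $T=d/H$ and $\nu=1/H$. By (B.2), $M=O(1/(H\beta))$. The bound (B.5) is $O(\sqrt{dL})$, which is at most $\beta/8$ for large $C_2$.

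We applied Lemma 2.3 at most $5HK+2\le e^J$ times. A union bound proves the claim. ∎

### B.4 Returning to the real experiment

**Claim B.6.** *$\mathbb P[\text{some alarm occurs}]\le e^{-J}$.*

*Proof.* Let $\tau$ be the index of the first alarm, with $\tau=\infty$ if there is none. Write a reached release as $\bar m_n+A_n\bar Z_n$. Given the past, $\bar Z_n$ is standard Gaussian under $\mathbb Q$, and is a standard Gaussian shifted by $\Delta_n$ under $\mathbb P$. The episodes have the same conditional laws under both measures.

With sums over reached releases, define
$$\mathcal L=\exp\Big(\sum_{n<\tau}\big(\langle\Delta_n,\bar Z_n\rangle-\tfrac12\|\Delta_n\|^2\big)\Big).$$
The event $\{\tau=n\}$ is determined before release $n$ is drawn. On this event, $\mathcal L$ is the likelihood ratio of the history up to that point. Summing over $n$ gives $\mathbb P[\tau<\infty]=\mathbb E_{\mathbb Q}[\mathcal L\,\mathbf 1_{\tau<\infty}]$.

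Before $\tau$, alarm (A2) has not occurred, so (B.4) applies to every vector release. Alarm (A1) has not occurred either, so $\sum_{n<\tau}\|\Delta_n\|^2\le J$. Hence
$$\mathcal L^2\le e^J\exp\Big(\sum_{n<\tau}\big(\langle2\Delta_n,\bar Z_n\rangle-\tfrac12\|2\Delta_n\|^2\big)\Big).$$
The last factor is the final value of an exponential martingale under $\mathbb Q$, so it has mean one. Cauchy–Schwarz and Claim B.5 give $\mathbb P[\tau<\infty]\le\sqrt{e^J\cdot e^{-3J}}=e^{-J}$. ∎

### B.5 Accuracy

We work under $\mathbb P$ and first handle the fixed targets $f^*$. For each $(h,j)$, apply Lemma 2.4 with $z_k=\sqrt w\,x$, $\xi_k=\sqrt w\,\epsilon(f^*)$, and $\Gamma=3dL$. Here $\mathcal G_{k-1}$ is the history up to the action at step $h$ of episode $k$. We set $z_k=0$ and $\xi_k=0$ if episode $k$ is not reached or an alarm occurred before it.

The variance condition follows from (B.1), and the determinant condition from $w\le K$. In the absence of earlier alarms we have $\Lambda_{k-1}\succeq\frac34\bar\Lambda_{k-1}$, so (B.2) gives
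$$|\xi_k|\,\|z_k\|_{\Lambda_{k-1}^{-1}}\le3/\beta\le(14dL)^{-1/2}.$$
The lemma therefore applies, with $\Phi\le14dL$.

Combine this with Claim B.6 and Fact 2.2. Except with probability $(1+4H+5HK)e^{-L}\le\delta$, the following all hold:

- No alarm occurs.
- Every $G_t$ has operator norm at most $4\sqrt{dL}$, and every $Z_t^j$ has Euclidean norm at most $4\sqrt{dL}$.
- For every reached episode $t$ and all $h,j$, we have $\|\sum_{k\le t}w\,\epsilon(f^*)\,x\|_{\Lambda_t^{-1}}\le\sqrt{14dL}$.

We show that on this event every reached release is valid.

**Matrix releases.** Unrolling step (b) gives
$$\widehat\Lambda_t-\Lambda_t=\eta\sum_{i\in\mathcal C(t)}\widehat\Lambda_{i-1}^{1/2}G_i\widehat\Lambda_{i-1}^{1/2}.$$
Earlier releases are valid, so $\widehat\Lambda_{i-1}\preceq2\bar\Lambda_t$. The right side therefore lies between $\pm8\eta L\sqrt{dL}\,\bar\Lambda_t=\pm\frac14\bar\Lambda_t$. Since (A2) does not occur, $\frac34\bar\Lambda_t\preceq\Lambda_t\preceq\frac54\bar\Lambda_t$. Hence $\widehat\Lambda_t$ is valid.

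**Vector releases.** Unrolling step (c) gives $\Lambda_t\widehat\theta_t-y_t=\sigma\sum_{i\in\mathcal C(t)}\Lambda_i\widehat\Lambda_i^{-1/2}Z_i$. Therefore
$$\Lambda_te_t=-\lambda\theta_t+\sum_{k\le t}w\,\epsilon(f^*)\,x+\sum_{k\le t}w\,\epsilon(f_t-f^*)\,x+\sigma\sum_{i\in\mathcal C(t)}\Lambda_i\widehat\Lambda_i^{-1/2}Z_i .$$
Take the $\Lambda_t^{-1}$-norm. The third term is controlled because (A2) and (A3) do not occur. For the fourth, use $\Lambda_i\preceq\Lambda_t$ and $\Lambda_i\preceq\frac52\widehat\Lambda_i$. This gives
$$\|e_t\|_{\Lambda_t}\le1+\sqrt{14dL}+\sqrt{\tfrac43}\cdot\frac\beta8+7\sigma L\sqrt{dL}\le\frac\beta6+O(C_1L^2\sqrt d).$$
For $C_2$ sufficiently large compared with $C_1$, this is at most $\beta/2$. Since $\widehat\Lambda_t\preceq4\Lambda_t$, the release is valid.

By induction, all releases are reached and valid. In particular, the algorithm does not fail and coincides with the stopped process. Claim B.2 gives the accuracy guarantee.

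### B.6 Progress

Assume that all releases are valid. In episode $k$, (3.1) gives $Q_h^+-Q_h^-\le P_h(V^+_{h+1}-V^-_{h+1})+8b_h$. Bracketing gives $V^+_h-V^-_h\le\mathbb E_{\pi_{k,h}}(Q_h^+-Q_h^-)$. Unrolling these inequalities shows that, for every $h$,
$$\mathbb E_k(V^+_h-V^-_h)(s_h)\le\mathbb E_k(Q^+_h-Q^-_h)(s_h,a_h)\le8W_k .\tag{B.6}$$

Next, (B.3) gives $\sum_{k,h}\mathbb E_k[w\rho^2]\le12\beta^2dHL$. By the definition of $w$, the bound $b\le\min\{H,\rho\}$, and (B.1),
$$\frac{b^2}{w\rho^2}\le\frac1K+v+15H^2b+Hb^2\le\frac1K+4\omega+7H^2Pg+31H^2b .$$
Summing over $k,h$ and using (B.6), we obtain
$$\sum_{k,h}\mathbb E_k\Big[\frac{b^2}{w\rho^2}\Big]\le H+4\mathcal V+87H^3W.$$
Cauchy–Schwarz now gives
$$W^2\le12\beta^2dHL\,\big(H+4\mathcal V+87H^3W\big).$$
Since $\beta^2=O(dL^4)$, solving this quadratic inequality yields $W=O(L^{5/2}d\sqrt{H\mathcal V}+L^5d^2H^4)$. This proves (3.2) and completes the proof of Lemma 3.2. ∎
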